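# A SERIES TEST FOR STRONG CONVERGENCE OF MULTI-STEP ITERATION WITH ERRORS FOR UNIFORMLY EQUI-CONTINUOUS, ASYMPTOTICALLY QUASI-NONEXPANSIVE MAPPINGS UNDER CONDITION (B)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many uniformly equi-continuous, asymptotically quasi-nonexpansive self-mappings of a closed convex subset of a uniformly convex Banach space, which have a common fixed point and satisfy Condition (B). Saluja proved that the multi-step iteration, with summable error coefficients and step sizes bounded away from $0$ and $1$, converges strongly when $\sum(k_n-1)<\infty$. We replace this hypothesis by a weaker series condition. If the modulus of convexity has power type $s$, the mappings are uniformly Hölder continuous of order $\theta\le1$, and Condition (B) holds with $f(t)=ct^q$, where $q\ge1$ and $q>\theta$, then it suffices that
$$\sum (k_n-1)^{1+\frac{\theta}{s(q-\theta)}}<\infty ,$$
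and we obtain a rate of convergence. For nonincreasing $\{k_n\}$ this condition is also necessary for convergence throughout the class determined by $s,\theta,q$; the counterexamples lie in a renorming of $\ell^s$. If $q=\theta=1$, then $k_n\to1$ is enough in every uniformly convex Banach space.

*Mathematics Subject Classification.* Primary 47H10; Secondary 47J25, 47H09.

*Key words and phrases.* Asymptotically quasi-nonexpansive mapping, multi-step iteration with errors, Condition (B), nonsummable asymptotic constants, rate of convergence.

## 1. Introduction and Preliminaries

In what follows $K$ is a nonempty closed convex subset of a real Banach space $E$, and $F(T)$ is the fixed point set of $T\colon K\to K$. One calls $T$ *asymptotically quasi-nonexpansive* with sequence $\{k_n\}$ if $F(T)\ne\emptyset$, $1\le k_n\to1$, and
$$\|T^nx-p\|\le k_n\|x-p\|\qquad(x\in K,\ p\in F(T),\ n\ge1).$$
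Every asymptotically nonexpansive mapping in the sense of Goebel and Kirk [6] that has a fixed point is of this kind.

By a *modulus* we mean a continuous, strictly increasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. Mappings $T_1,\dots,T_N\colon K\to K$ are *uniformly equi-continuous* if, for some modulus $\omega$,
$$\|T_i^nx-T_i^ny\|\le\omega(\|x-y\|)\qquad(x,y\in K,\ n\ge1,\ 1\le i\le N).\tag{1.1}$$
Since $K$ is convex, this agrees with the definition in [14, 15]: take $\omega(t)=t+\sup\|T_i^nx-T_i^ny\|$, with the supremum over $i$, $n$ and $\|x-y\|\le t$.

Let $F=\bigcap_iF(T_i)\ne\emptyset$. We use *Condition (B)* in the form
$$\max_i\|x-T_ix\|\ge f(d(x,F))\qquad(x\in K),\tag{1.2}$$
where $f\colon[0,\infty)\to[0,\infty)$ is nondecreasing and vanishes exactly at $0$. The version in [15] has a convex combination in place of the maximum and implies (1.2). For $N=1$ this is Condition (A) of Senter and Dotson [17]. A mapping $T$ is *semi-compact* if every bounded sequence with $\|x_n-Tx_n\|\to0$ has a convergent subsequence.

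Following Schu [16], Xu and Noor [18] and Qin et al. [14], Saluja [15] studied the scheme
$$x_n^{(0)}=x_n,\qquad x_n^{(i)}=\alpha_n^{(i)}T_i^nx_n^{(i-1)}+\beta_n^{(i)}x_n+\gamma_n^{(i)}u_n^{(i)}\quad(1\le i\le N),\qquad x_{n+1}=x_n^{(N)}.\tag{1.3}$$
Here $x_1\in K$, the sequences $\{u_n^{(i)}\}\subset K$ are bounded, and the three coefficients are nonnegative with sum $1$. Put $\gamma_n=\max_i\gamma_n^{(i)}$, and suppose that for some $a>0$
$$a\le\alpha_n^{(i)}\le1-a\qquad(n\ge n_0,\ 1\le i\le N).\tag{1.4}$$
His main result [15, Theorem 2.1] concerns asymptotically quasi-nonexpansive mappings in a uniformly convex space. It gives strong convergence to a point of $F$ under (1.1), (1.2), (1.4), $\sum\gamma_n<\infty$ and $\sum(k_n-1)<\infty$.

Related theorems for finite families are due to Khan et al. [9], Imnang and Suantai [7], and Mukhamedov and Saburov [13]. They vary the scheme or the class of mappings, but keep the summability of the asymptotic constants. Fukhar-ud-din and Takahashi [5] state a theorem without summability for a single completely continuous asymptotically nonexpansive mapping on a bounded set. It does not cover the mappings considered here.

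Our aim is to determine how much of the hypothesis $\sum(k_n-1)<\infty$ is needed. Theorem 2.1 replaces it by a weaker series condition. Theorem 2.2 makes that condition explicit for power moduli and gives a rate. Theorem 2.3 shows that it is exact for nonincreasing $\{k_n\}$, over spaces with a given power type of convexity and under a regularity assumption on $\omega$ and $f$.

Several ideas come from earlier work. Lemmas 2.1 and 2.2 are quantitative forms of Schu's argument; compare [10]. Luke, Thao and Tam [12] used error bounds to offset expansion in Picard iterations in Euclidean spaces. Rates for Fejér monotone sequences under error bounds appear in [2, 11], and the recursion behind our rate is of the kind treated in [2].

We need two known facts. The modulus of convexity of $E$ is
$$\delta(u)=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge u\}\qquad(0\le u\le2).$$

**Lemma 1.1.** *The function $\delta(u)/u$ is nondecreasing on $(0,2]$ (see [4]), and $\delta(u)\le u/2$. If $\|x\|,\|y\|\le R$, $R>0$ and $a\le\alpha\le1-a$, then*
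$$\|\alpha x+(1-\alpha)y\|\le R-2aR\,\delta(\|x-y\|/R).$$

The last inequality follows by writing $\alpha x+(1-\alpha)y$ as a convex combination of $x$, $y$ and their midpoint, with weight $2a$ on the midpoint.

**Lemma 1.2.** (See [1].) *Every infinite-dimensional normed space admits a Lipschitz retraction onto its unit sphere.*

In [1] the retraction is defined on the unit ball; outside the ball one uses $x/\|x\|$.

## 2. Main Results

We refer to the following assumptions as (H).

**(H)** $E$ is uniformly convex and $F\ne\emptyset$. The mappings $T_1,\dots,T_N$ satisfy (1.1), (1.2) and
$$\|T_i^nx-p\|\le k_n\|x-p\|+\sigma_n\qquad(x\in K,\ p\in F),$$
where $k_n=1+\varepsilon_n$ and $\varepsilon_n,\sigma_n\ge0$ tend to $0$. The sequence $\{x_n\}$ is given by (1.3), with (1.4) and $\gamma_n\to0$.

Asymptotically quasi-nonexpansive mappings are covered with $\sigma_n=0$. Fix $n_1\ge n_0$ with $2N\varepsilon_n\le1$ for $n\ge n_1$, and write
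$$d_n=d(x_n,F),\qquad \eta_n=\max_i\|T_i^nx_n^{(i-1)}-x_n\|,$$
$$v_n=\sigma_n+\max_i\gamma_n^{(i)}\|u_n^{(i)}-x_n\|,\qquad w_n=2N(\varepsilon_nd_n+v_n).$$
Put $\bar\varepsilon_n=\max\{\varepsilon_n,\varepsilon_{n+1}\}$ and $\bar v_n=\max\{v_n,v_{n+1}\}$. Let $D\in(0,\infty]$ be any upper bound for $\{d_n\}$; the value $D=\infty$ is always allowed. Define
$$g(t)=\min\{t,\omega^{-1}(f(t)/6)\},\qquad \psi(t)=\delta\Big(\frac{g(t)}{4t}\Big),\qquad \Psi(u)=\sup\{0<t\le D:\psi(t)<u\},$$
with $\psi(0)=0$ and $\sup\emptyset=0$. Since $g$ is nondecreasing and positive on $(0,\infty)$, the function $\psi$ is bounded away from $0$ on compact subsets of $(0,\infty)$.

**Lemma 2.1.** *Assume (H). For $n\ge n_1$, $p\in F$ and $R>d_n+w_n$,*
$$\|x_{n+1}-p\|\le(1+2N\varepsilon_n)\|x_n-p\|+2Nv_n,\tag{2.1}$$
$$d_{n+1}\le d_n+w_n-2a^NR\,\delta(\eta_n/R).\tag{2.2}$$

*Proof.* Put $R_0=\|x_n-p\|$ and
$$R_i=k_nR_{i-1}+v_n,\qquad R_i'=k_nR_{i-1}+\sigma_n,\qquad \Delta_i=R_i-\|x_n^{(i)}-p\|.$$
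Thus $\Delta_0=0$. If $\Delta_{i-1}\ge0$, then
$$\|T_i^nx_n^{(i-1)}-p\|\le R_i'-\Delta_{i-1},\qquad\|x_n-p\|\le R_i'.$$
Moreover,
$$x_n^{(i)}=\alpha_n^{(i)}T_i^nx_n^{(i-1)}+(1-\alpha_n^{(i)})x_n+\gamma_n^{(i)}(u_n^{(i)}-x_n),\tag{2.3}$$
and the last term has norm at most $R_i-R_i'$. The triangle inequality gives $\Delta_i\ge a\Delta_{i-1}\ge0$. Lemma 1.1, applied with radius $R_i'$, and the monotonicity of $\delta(u)/u$ give
$$\Delta_i\ge2aR\,\delta\big(\|T_i^nx_n^{(i-1)}-x_n\|/R\big)\qquad\text{for every }R>R_N.$$
(This is trivial when $R_i'=0$.) Hence $\Delta_N\ge2a^NR\,\delta(\eta_n/R)$ for such $R$.

As $k_n^N<2$, we have $R_N\le(1+2N\varepsilon_n)R_0+2Nv_n$. This proves (2.1). Letting $\|x_n-p\|$ tend to $d_n$ proves (2.2). $\square$

**Lemma 2.2.** *Assume (H). For $n\ge n_1$,*
$$d_{n+2}\le d_n-a^Nd_n\psi(d_n)+12N(\bar\varepsilon_nd_n+\bar v_n).\tag{2.4}$$

*Proof.* Let $W=w_n+w_{n+1}$ and $\Delta=\max\{\eta_n,\eta_{n+1}\}+W$. By (2.3), $\|x_j^{(i)}-x_j\|\le\Delta$ for $j=n,n+1$ and all $i$. Fix $i$, and put $y=x_n^{(i-1)}$ and $y'=x_{n+1}^{(i-1)}$. Then $\|y-y'\|\le3\Delta$, and
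$$\begin{aligned}\|x_n-T_ix_n\|&\le\|x_n-x_{n+1}\|+\|x_{n+1}-T_i^{n+1}y'\|+\|T_i^{n+1}y'-T_i^{n+1}y\|+\|T_i(T_i^ny)-T_ix_n\|\\&\le2\Delta+\omega(3\Delta)+\omega(\Delta)\le6\omega(\Delta).\end{aligned}$$
So (1.2) gives $\Delta\ge g(d_n)$. We claim that
$$d_{n+2}\le d_n+2W-a^Nd_n\psi(d_n).$$

If $W\ge g(d_n)/2$, this follows from $d_{n+2}\le d_n+W$ and $d_n\psi(d_n)\le g(d_n)/8\le W$. Otherwise $W<d_n/2$ and $\max\{\eta_n,\eta_{n+1}\}\ge g(d_n)/2$. Then (2.2) applies at both $n$ and $n+1$ with $R=2d_n$, and gives $d_{n+2}\le d_n+W-4a^Nd_n\psi(d_n)$. The claim follows.

Finally, $d_{n+1}\le d_n+w_n$ implies $w_{n+1}\le w_n+2N(\varepsilon_{n+1}d_n+v_{n+1})$. Thus $W\le6N(\bar\varepsilon_nd_n+\bar v_n)$. $\square$

When $\sum\varepsilon_n=\infty$, inequality (2.1) for a single $p$ does not control the whole sequence. We therefore change $p$ whenever the partial sums of $\{\varepsilon_n\}$ have grown by about $1$.

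**Lemma 2.3.** *Assume (H). There is a constant $C$, depending only on $N$, such that*
$$\|x_n-x_m\|\le C\Big(d_m+\sum_{j=m}^{n-1}(\varepsilon_jd_j+v_j)\Big)\qquad(n>m\ge n_1).$$

*Proof.* Suppose $n_1\le j\le l$ and $\sum_{i=j}^{l-1}\varepsilon_i\le4$. By (2.1),
$$\|x_l-p\|\le e^{8N}\Big(\|x_j-p\|+2N\sum_{i=j}^{l-1}v_i\Big)\qquad(p\in F).$$
Consequently
$$\|x_l-x_j\|\le C\Big(d_j+\sum_{i=j}^{l-1}v_i\Big).\tag{2.5}$$

Divide $\{m,\dots,n-1\}$ into consecutive blocks $I_1,\dots,I_r$, on each of which $1\le\sum\varepsilon_j\le2$, followed by a remainder on which $\sum\varepsilon_j<1$. We allow $r=0$ and an empty remainder. Choose $j_\nu\in I_\nu$ at which $d_j$ is least. Then $d_{j_\nu}\le\sum_{j\in I_\nu}\varepsilon_jd_j$. Apply (2.5) to each consecutive pair in the list $m,j_1,\dots,j_r,n$ and add. $\square$

**Theorem 2.1.** *Assume (H), and let $A=24Na^{-N}$.*

(a) *If $\{x_n\}$ is bounded, then $d(x_n,F)\to0$.*

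(b) *Suppose that $\sum(\sigma_n+\gamma_n)<\infty$ and that, for some $n_2$,*
$$\sum_{n\ge n_2}(k_n-1)\,\Psi\big(A(k_n-1)\big)<\infty.\tag{2.6}$$
*Then $\{x_n\}$ converges strongly to a point of $F$, and $\sum\varepsilon_nd_n<\infty$.*

*Proof.* (a) The sequence $\{d_n\}$ is bounded, and the last term of (2.4) tends to $0$. Given $\tau>0$, there is therefore $c>0$ such that, for all large $n$,
$$d_n\ge\tau\ \Longrightarrow\ d_{n+2}\le d_n-c,\qquad d_n<\tau\ \Longrightarrow\ d_{n+2}\le2\tau.$$
Considering even and odd indices separately, we obtain $\limsup d_n\le2\tau$.

(b) For $\varepsilon\ge0$, either $\psi(d_n)\ge A\varepsilon$ or $d_n\le\Psi(A\varepsilon)$. Hence
$$\varepsilon d_n\le\varepsilon\Psi(A\varepsilon)+A^{-1}d_n\psi(d_n).\tag{2.7}$$
We may assume $n_2\ge n_1$. For $n\ge n_2$ put $b_n=\bar\varepsilon_n\Psi(A\bar\varepsilon_n)+\bar v_n$. From (2.4) and (2.7),
$$d_{n+2}\le d_n-\tfrac12a^Nd_n\psi(d_n)+12Nb_n.\tag{2.8}$$
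Summing, and using $d_{m+1}\le2d_m+2Nb_m$, we get
$$\tfrac12a^N\sum_{j=m}^{n-1}d_j\psi(d_j)\le3d_m+14N\sum_{j=m}^{n-1}b_j.$$
Also $\varepsilon_jd_j+v_j\le b_j+A^{-1}d_j\psi(d_j)$ by (2.7). Lemma 2.3 now provides $C_0=C_0(N,a)$ such that
$$\|x_n-x_m\|+\sum_{j=m}^{n-1}\varepsilon_jd_j\le C_0\Big(d_m+\sum_{j=m}^{n-1}b_j\Big)\qquad(n>m\ge n_2).\tag{2.9}$$

To prove boundedness, fix $m\ge n_2$ with $4C_0\sum_{j\ge m}\gamma_j\le1$. Put $M=\sup_{i,j}\|u_j^{(i)}-x_m\|$ and $S_n=\max_{m\le j\le n}\|x_j-x_m\|$. For $m\le j<n$,
$$b_j\le\bar\varepsilon_j\Psi(A\bar\varepsilon_j)+\sigma_j+\sigma_{j+1}+(\gamma_j+\gamma_{j+1})(M+S_n).$$
By (2.6) and (2.9), $S_n\le C+S_n/2$ with $C$ independent of $n$.

Thus $\{x_n\}$ is bounded. It follows that $\sum b_j<\infty$, and $d_n\to0$ by (a). Now (2.9) shows that $\sum\varepsilon_jd_j<\infty$ and that $\{x_n\}$ is a Cauchy sequence. Its limit belongs to $F$, because $F$ is closed. $\square$

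**Theorem 2.2.** *Assume (H) and $\sum(\sigma_n+\gamma_n)<\infty$. Let $\omega(t)=L(t+t^\theta)$ and $f(t)=ct^q$, where $L\ge1$, $c>0$ and $0<\theta\le1\le q$.*

(a) *If $q=\theta=1$, then $\{x_n\}$ converges strongly to a point of $F$, however slowly $k_n$ tends to $1$.*

(b) *Let $q>\theta$, and suppose that $\delta(u)\ge c'u^s$ for some $c'>0$ and $s\ge2$. Put $\rho=s(q-\theta)/\theta$. If*
$$\sum(k_n-1)^{1+1/\rho}<\infty,\tag{2.10}$$
*then $\{x_n\}$ converges strongly to some $x^*\in F$, and*
$$\|x_n-x^*\|=O\Big(n^{-1/\rho}+\sum_{j\ge n/2}\big(\varepsilon_j^{1+1/\rho}+\sigma_j+\gamma_j\big)\Big).\tag{2.11}$$

*Proof.* Take $D=\infty$. Since $\omega^{-1}(u)\ge\min\{u/(2L),(u/(2L))^{1/\theta}\}$, there is $c_1>0$ with
$$g(t)/t\ge c_1\min\{t,1\}^{q/\theta-1}\qquad(t>0).$$
In case (a), $\psi$ has a positive lower bound on $(0,\infty)$, so $\Psi$ vanishes near $0$. In case (b), $\psi(t)\ge c_2\min\{t,1\}^\rho$, so $\Psi(u)=O(u^{1/\rho})$ as $u\to0$. In both cases Theorem 2.1(b) gives convergence.

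For the rate, put $B_j=12N\sum_{l\ge j}b_l$ and $V_j=d_j+B_j$. By (2.8),
$$V_{j+2}\le V_j-c_3d_j^{1+\rho}$$
for large $j$. Given a large $n$, let $m$ be the least integer $\ge n/2$ with the parity of $n$.

Suppose $V_n>2B_m$. Then for $j=m,m+2,\dots,n-2$ we have $V_j>2B_m$, and so $d_j\ge V_j/2$. Thus $V_{j+2}\le V_j(1-c_4V_j^\rho)$, which implies $V_{j+2}^{-\rho}\ge V_j^{-\rho}+\rho c_4$. Summation gives $V_n=O(n^{-1/\rho})$.

In every case, therefore, $d_n=O(n^{-1/\rho}+B_m)$. By (2.9), $\|x_n-x^*\|\le C_0(d_n+B_n)$. As $\{x_n\}$ is bounded, $B_m$ is at most a constant times the sum in (2.11). $\square$

To state the converse we group families according to their moduli.

**Definition 2.1.** A *type* is a triple $(s,\omega_0,f_0)$ in which $s\ge2$, $\omega_0$ is a concave modulus, $f_0\colon[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$, and $h_0=\omega_0^{-1}\circ f_0$ satisfies $h_0(t)/t\to0$ as $t\to0$. Then $h_0$ is convex, and
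$$\psi_0(t)=(h_0(t)/t)^s,\qquad\psi_0(0)=0,$$
is continuous and strictly increasing. Let $\Psi_0$ be its inverse near $0$. The type is *regular* if $\Psi_0(2u)=O(\Psi_0(u))$ as $u\to0$.

A family with $F\neq\emptyset$ is *of this type* if $K$ is bounded and there are $0<c\le1\le L$ such that $\delta(u)\ge cu^s$, (1.1) holds with $\omega=L\omega_0$, and (1.2) holds with $f(t)=f_0(ct)$.

The next lemma constructs iterates that approach a segment of fixed points while moving along it in any prescribed directions.

**Lemma 2.4.** *Fix a type and a nonincreasing sequence $\{\varepsilon_n\}\subset(0,1]$ tending to $0$. There are a space $E=\mathbb R\times X$ isomorphic to $\ell^s$, a bounded closed convex set $K\subset E$, a point $x_2=(0,\xi_2)\in K$ and numbers $l_n\in[0,1]$ with the following property.*

*For every choice of signs $\zeta_n=\pm1$ there is a semi-compact asymptotically quasi-nonexpansive mapping $T\colon K\to K$ of the given type, with sequence $\{1+\varepsilon_n\}$, for which the points $x_n=(t_n,\xi_n)$ defined by*
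$$x_{n+1}=\tfrac12(x_n+T^nx_n)\qquad(n\ge2)\tag{2.12}$$
*satisfy*
$$t_{n+1}=t_n+\tfrac14\zeta_n(1-|t_n|)\,l_n\qquad(n\ge2),\tag{2.13}$$
$$\tfrac14\varepsilon_n\Psi_0(\varepsilon_n)\le l_n\le\varepsilon_n\,d(x_n,F(T))\qquad\text{for large }n.\tag{2.14}$$

Note that (2.12) is the scheme (1.3) with $N=1$, no errors, $\alpha_1^{(1)}=0$, and $\alpha_n^{(1)}=1/2$ for $n\ge2$.

*Proof.* **Step 1: the space.** Let $Y=\ell^s$, with unit vectors $e_j$ and right shift $S$. Let $X$ be the $\ell^s$-sum $\mathbb R\oplus Y\oplus Y\oplus\mathbb R$, with elements $\xi=(y,u,v,w)$. Give $E=\mathbb R\times X$ the norm
$$\|(t,\xi)\|=\mathcal N(|t|,\|\xi\|),\qquad\mathcal N(t,r)=\big(t^s+r^s+(t+r)^s\big)^{1/s}.$$
It lies between the $\ell^s$ norm and three times that norm. Clarkson's inequality [3] states that in $\ell^s$, for $s\ge2$,
$$\|(x+x')/2\|_s^s+\|(x-x')/2\|_s^s\le(\|x\|_s^s+\|x'\|_s^s)/2.$$
Together with the convexity of $(|t|+\|\xi\|)^s$, it gives in $E$
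$$\|(x+x')/2\|^s\le(\|x\|^s+\|x'\|^s)/2-(\|x-x'\|/6)^s.$$
Thus $\delta(u)\ge s^{-1}(u/6)^s$. Put
$$K=\{(t,\xi):|t|\le1,\ \|\xi\|\le1\},\qquad F_0=[-1,1]\times\{0\}.$$
For $x=(t,\xi)\in K$ we have $d(x,F_0)=2^{1/s}\|\xi\|$. If also $x'=(t',\xi')$ and $k\ge1$, then
$$\|\xi'\|+2|t'-t|\le k\|\xi\|\quad\Longrightarrow\quad\|x'-p\|\le k\|x-p\|\quad(p\in F_0).\tag{2.15}$$
To see this, let $p=(p_0,0)$, $b=|t-p_0|$ and $r=\|\xi\|$. Differentiation shows that $\tau\mapsto\mathcal N(b+\tau,kr-2\tau)^s$ is nonincreasing on $[0,kr/2]$. With $\tau=|t'-t|$ we obtain
$$\|x'-p\|\le\mathcal N(b+\tau,kr-2\tau)\le\mathcal N(b,kr)\le k\,\mathcal N(b,r).$$

**Step 2: an auxiliary mapping.** We combine two classical devices. A shift, as in Kakutani [8], will count the applications of the mapping. The negative of a retraction onto the sphere [1] will keep the displacement positive.

Let $Z=\{(U,V,W)\in Y\times Y\times\mathbb R:\|U\|,\|V\|,|W|\le2\}$, with the maximum norm. By Lemma 1.2 there is a retraction $R$ of $Y$ onto its unit sphere with some Lipschitz constant $L_0$. Put
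$$\chi(U)=\min\{1,4(1-\|U\|)_+\},\qquad P(U)=\frac{(1-\chi(U))SU+\chi(U)e_1}{\|(1-\chi(U))SU+\chi(U)e_1\|}.$$
The denominator is at least $\max\{\chi(U),(1-\chi(U))\|U\|\}\ge3/8$, so $P$ is Lipschitz. We have $P(U)=SU$ if $\|U\|=1$, and $P(U)=e_1$ if $\|U\|\le3/4$.

For $n\ge2$ let $U_n^*=\sum_{j=1}^{n-1}2^{j-n}e_j$. Then
$$U_{n+1}^*=\tfrac12(U_n^*+e_n),\qquad\|U_n^*\|\le1/\sqrt3,\qquad\|U_m^*-U_n^*\|\ge\tfrac12\quad(m\ne n).$$
Define
$$\mu(U,W)=(1-2|W|)_+\min\big\{1,\big(2-20\,d(U,\{U_3^*,U_5^*,U_7^*,\dots\})\big)_+\big\}.$$
If $\mu(U,W)>0$, then $\|U\|<3/4$ and $|W|<1/2$. Define $\Phi\colon Z\to Z$ by
$$\Phi(U,V,W)=\Big(P(U),\ -e_1-R\big(V+(1-2\mu(U,W))e_1\big),\ \chi(U)\Big).$$
Both $\chi$ and $\mu$ vanish on the range of $\Phi$. Hence, for $m\ge2$,
$$\Phi^m(U,V,W)=\Big(S^{m-1}P(U),\ -e_1+(-1)^mR\big(V+(1-2\mu(U,W))e_1\big),\ 0\Big).$$
This has three consequences.

(P1) The mappings $\Phi^m$, $m\ge1$, have a common Lipschitz constant. The first component of $\Phi^mz$ is supported on the indices $j\ge m$.

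(P2) If $\Phi(U,V,W)=(U',V',W')$, then $\max\{\|V'-V\|,|W'-W|\}\ge c_0:=\min\{1/2,2/L_0\}$. Indeed, if $\mu>0$, then $W'=1$ and $|W|<1/2$. If $\mu=0$, put $Q=V+e_1$. Then $2=\|R(Q)-R(-R(Q))\|\le L_0\|Q+R(Q)\|=L_0\|V'-V\|$.

(P3) If $n\ge2$ and $\|U-U_n^*\|\le1/20$, then $\chi(U)=1$ and $\Phi^n(U,0,0)=(e_n,0,0)$. This is because $\mu(U,0)$ equals $1$ for odd $n$ and $0$ for even $n$.

**Step 3: the mapping $T$.** Let $\kappa=1/100$. Choose $\kappa_0\in(0,1/2]$ so small that
$$H(r)=f_0(\kappa_0r),\qquad h(r)=h_0(\kappa_0r)$$
are $\kappa$-Lipschitz on $[0,1]$. Then $h(r)\le H(r)=\omega_0(h(r))\le\kappa r$.

Put $G(r)=h(r)^s/r^{s-1}$ and $G(0)=0$. Then $G(r)/r$ is increasing and $G\le\kappa h$. Also $G$ is $1/4$-Lipschitz, since $0\le G'\le s\kappa^s$ almost everywhere. The functions
$$\varphi_j(r)=\min\{2G(r),\ \varepsilon_jr/2,\ (1-r)/2\}$$
are $1/2$-Lipschitz on $[0,1]$, vanish at both endpoints, and are at most $h(r)$. Writing $U(j)$ for the coordinates of $U$, set
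$$\lambda_\pm(r,U)=(1-\chi(U))\sup_{j:\ \zeta_j=\pm1}\varphi_j(r)\min\{|U(j)|,1\},$$
$$\lambda=\max\{\lambda_+,\lambda_-\},\qquad\nu=\tfrac12(\lambda_+-\lambda_-).$$
The function $\lambda$ does not depend on the signs, and $|\nu|\le\lambda/2\le1/4$. Moreover,
$$|\lambda_\pm(r,U)-\lambda_\pm(r',U')|\le\tfrac12|r-r'|+5h(r)\|U-U'\|,\tag{2.16}$$
and the same estimate holds for $\lambda$ and $\nu$. Thus, for each $U$, the equations
$$r=\hat r+\lambda(\hat r,U),\qquad t=\hat t+(1-|\hat t|)\,\nu(\hat r,U)\tag{2.17}$$
define a bijection $(\hat t,\hat r)\mapsto(t,r)$ of $[-1,1]\times(0,1]$ onto itself.

Let $\pi$ denote radial retraction onto the ball of radius $2$. For $x=(t,\xi)\in K\setminus F_0$, with $\xi=(y,u,v,w)$ and $r=\|\xi\|$, put
$$z=(U,V,W)=\big(\pi(u/h(r)),\ \pi(v/H(r)),\ \pi(w/H(r))\big),$$
and determine $\hat t,\hat r$ from (2.17). We call $(\hat t,\hat r,z)$ the *label* of $x$.

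Conversely, given $(\hat t,\hat r,z)\in[-1,1]\times(0,1]\times Z$, compute $t,r$ from (2.17) and put
$$\Gamma(\hat t,\hat r,z)=\big(t,\ (y,h(r)U,H(r)V,H(r)W)\big),$$
where $y\ge0$ is chosen so that the $X$-component has norm $r$. This is possible because its last three entries have joint norm at most $6\kappa r\le r/2$. The point $\Gamma(\hat t,\hat r,z)$ lies in $K\setminus F_0$, and its label is $(\hat t,\hat r,z)$.

Let $T$ be the identity on $F_0$, and let $Tx=\Gamma(\hat t,\hat r,\Phi z)$ when $x$ has label $(\hat t,\hat r,z)$. Then
$$T^mx=\Gamma(\hat t,\hat r,\Phi^mz)\qquad(m\ge1).$$

**Step 4: properties of $T$.** Let $x\in K\setminus F_0$. Denote by $t^{(m)}$ the first coordinate of $T^mx$, and by $r^{(m)}$ the norm of its $X$-component.

*Asymptotic quasi-nonexpansiveness.* Put $\lambda_0=r-\hat r$ and $\lambda_m=r^{(m)}-\hat r$. By (P1) and the monotonicity of $\{\varepsilon_j\}$, we have $\lambda_m\le\varepsilon_mr/2$. Since $|\nu|\le\lambda/2$, we also have $2|t^{(m)}-t|\le\lambda_0+\lambda_m$. Therefore
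$$r^{(m)}+2|t^{(m)}-t|\le r+2\lambda_m\le(1+\varepsilon_m)r.$$
By (2.15), $\|T^mx-p\|\le(1+\varepsilon_m)\|x-p\|$ for every $p\in F_0$.

*Condition (1.2).* Let $x'$ be another point of $K\setminus F_0$, whose data we mark with primes. We have $U=u/M$ with $M=\max\{h(r),\|u\|/2\}$, and $|M-M'|\le\|\xi-\xi'\|/2$. Thus $\|U-U'\|\le(\|u-u'\|+2|M-M'|)/M$. The same reasoning applies to $V$ and $W$, so
$$\|U-U'\|\le\frac{2\|\xi-\xi'\|}{h(r)},\qquad\max\{\|V-V'\|,|W-W'|\}\le\frac{2\|\xi-\xi'\|}{H(r)}.\tag{2.18}$$
Take $x'=Tx$. By (P2) and the convexity of $f_0$,
$$\|x-Tx\|\ge c_0H(r)/2\ge f_0\big(c_0\kappa_0\,d(x,F_0)/4\big).$$
Hence $F(T)=F_0$ and (1.2) holds in the required form. Since $F_0$ is compact, $T$ is semi-compact.

*Condition (1.1).* If one of the two points lies in $F_0$, the quasi-nonexpansive estimate suffices. Otherwise let $\Delta=\|x-x'\|$, and let $C$ denote constants independent of $x,x',m$. By (2.18) and (P1),
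$$\|\Phi^mz-\Phi^mz'\|\le C\min\{1,\Delta/h(r)\}\qquad(m\ge0).$$
As $h(\hat r)\le h(r)$, relations (2.16) and (2.17) give successively
$$|\hat r-\hat r'|\le C\Delta,\qquad|\hat t-\hat t'|\le C\Delta,\qquad|r^{(m)}-r'^{(m)}|+|t^{(m)}-t'^{(m)}|\le C\Delta.$$
Since $r^{(m)}\le r+h(r)$, we have $H(r^{(m)})\le2H(r)$. The last three entries of $T^mx$ and $T^mx'$ therefore differ by at most
$$C\Delta+C\,\omega_0(h(r))\min\{1,\Delta/h(r)\}\le C\omega_0(\Delta),$$
by the concavity of $\omega_0$. The entries $y$ obey a bound of the same form, because $(r,b)\mapsto(r^s-b^s)^{1/s}$ is Lipschitz on $\{0\le b\le r/2\}$. Thus $T$ is of the given type.

**Step 5: the iterates.** Take $\xi_2=(y_2,h(1/2)U_2^*,0,0)$ with $y_2\ge0$ and $\|\xi_2\|=1/2$. We show by induction that, with $r_n=\|\xi_n\|$,
$$\xi_n=(y_n,h(r_n)U_n,0,0),\qquad y_n>0,\qquad\|U_n-U_n^*\|\le1/20.$$
Assume this for $n$. Then $\chi(U_n)=1$, so $x_n$ has label $(t_n,r_n,(U_n,0,0))$. Put $l_n=\varphi_n(r_n)$ and $r_n'=r_n+l_n$. By (P3),
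$$T^nx_n=\Big(t_n+\tfrac12\zeta_n(1-|t_n|)l_n,\ \big(y_n',h(r_n')e_n,0,0\big)\Big),$$
where the $X$-component has norm $r_n'$. This gives (2.13). From $(1-b)^{1/s}\ge1-b$ on $[0,1]$ we obtain
$$y_n\ge r_n-G(r_n),\qquad y_n'\ge r_n'-G(r_n')\ge r_n-G(r_n)+l_n/2.\tag{2.19}$$
Since $y_{n+1}=(y_n+y_n')/2$, it follows that
$$0<r_n-G(r_n)\le y_{n+1}\le r_{n+1}\le r_n'.$$
So $r_{n+1}$ and $r_n'$ lie within $h(r_n)$ of $r_n$, and their images under $h$ lie within $\kappa h(r_n)$ of $h(r_n)$. Both quotients in
$$U_{n+1}=\frac12\Big(\frac{h(r_n)}{h(r_{n+1})}U_n+\frac{h(r_n')}{h(r_{n+1})}e_n\Big)$$
thus differ from $1$ by less than $1/40$. Hence $\|U_{n+1}-U_{n+1}^*\|\le1/40+1/40$, which completes the induction.

These formulas show that $\xi_n$ and $l_n$ do not depend on the signs. The upper bound in (2.14) follows from $l_n\le\varepsilon_nr_n/2$.

For the lower bound, let $\tau_n$ be the largest $r\in(0,1/2]$ with $4G(r)\le\varepsilon_nr$. We claim that
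$$y_n\ge\tau_n-G(\tau_n).\tag{2.20}$$
The right side is nonincreasing in $n$, and (2.20) holds for $n=2$ by (2.19). If $r_n\le\tau_n$, then $l_n=2G(r_n)$, so $y_n'\ge r_n\ge y_n$ and $y_{n+1}\ge y_n$. If $r_n>\tau_n$, then $y_{n+1}\ge r_n-G(r_n)\ge\tau_n-G(\tau_n)$. This proves (2.20) by induction. In particular, $r_n\ge\tau_n/2$ and $G(r_n)\ge G(\tau_n)/2$.

For large $n$ we have $4G(\tau_n)=\varepsilon_n\tau_n$. Hence $\varepsilon_n=4\kappa_0^s\psi_0(\kappa_0\tau_n)\le\psi_0(\tau_n)$, that is, $\tau_n\ge\Psi_0(\varepsilon_n)$. Also $r_n\to0$ by Theorem 2.1(a). Each of the three terms in the minimum defining $\varphi_n(r_n)$ is therefore eventually at least $\varepsilon_n\tau_n/4$. This proves (2.14). $\square$

**Theorem 2.3.** *Let $(s,\omega_0,f_0)$ be a regular type, let $N\ge1$, and let $\{k_n\}$ be nonincreasing with limit $1$. The following are equivalent.*

(i) *$\sum(k_n-1)\Psi_0(k_n-1)<\infty$, the sum being taken over all sufficiently large $n$.*

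(ii) *For every family of $N$ asymptotically quasi-nonexpansive mappings of this type with sequence $\{k_n\}$, every sequence (1.3) satisfying (1.4) and $\sum\gamma_n<\infty$ converges strongly to a common fixed point.*

*If (i) fails, there is such a family on a space isomorphic to $\ell^s$, with one member semi-compact, for which an error-free sequence (1.3) satisfying (1.4) does not even converge weakly.*

*Proof.* Assume (i), and take a family of the given type. As $K$ is bounded, we may take $D<\infty$. Convexity gives $f_0(ct)/(6L)\ge f_0(ct/(6L))$. For sufficiently small $c_1>0$ we therefore have $g(t)\ge h_0(c_1t)$ on $(0,D]$, and so
$$\psi(t)\ge c(c_1/4)^s\psi_0(c_1t)\qquad(0<t\le D).$$
Thus $\Psi(u)\le C\Psi_0(Cu)$ for small $u$. By regularity (2.6) holds, and Theorem 2.1(b) gives (ii).

Suppose now that (i) fails. Then $k_n>1$ for all $n$. Apply Lemma 2.4 with $\varepsilon_n=\min\{k_n-1,1\}$. By (2.14), $\sum l_n=\infty$, and by (2.13), $|t_n|<1$ for every $n$.

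Since $\{l_n\}$ does not depend on the signs, we may choose them recursively. Take $\zeta_n=1$ until $t_n\ge1/2$, then $\zeta_n=-1$ until $t_n\le-1/2$, and repeat. During each stage $1-|t_n|$ has a positive lower bound, so each stage ends. Hence $\{t_n\}$ diverges, and $\{x_n\}$ has no weak limit.

For $N>1$, take $T_N=T$ and let the other mappings be the identity. The error-free scheme with $\alpha_1^{(i)}=0$ and $\alpha_n^{(i)}=1/2$ for $n\ge2$ is then again (2.12). $\square$

**Corollary 2.1.** *Let $s\ge2$, $0<\theta\le1\le q$, $q>\theta$ and $\rho=s(q-\theta)/\theta$. For the type $(s,\ t+t^\theta,\ t^q)$ and nonincreasing $k_n\to1$, statement (ii) of Theorem 2.3 holds if and only if (2.10) holds.*

*If $k_n=1+n^{-b}$ with $\rho/(1+\rho)<b\le1$, the error-free sequences in that statement converge at the rate $O(n^{1-b(1+1/\rho)})$, and this order is attained.*

*Proof.* Here $\Psi_0(u)$ is comparable to $u^{1/\rho}$ near $0$. So the type is regular and Theorem 2.3 applies. The upper rate is (2.11).

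For attainment, take every $\zeta_n=1$ in Lemma 2.4. By (2.14) and Theorem 2.1(b), $\sum l_n<\infty$. Thus $1-t_n=\prod_{j=2}^{n-1}(1-l_j/4)$ has a positive lower bound, and
$$\|x_n-x^*\|\ge\sum_{j\ge n}(t_{j+1}-t_j)\ge c\sum_{j\ge n}j^{-b(1+1/\rho)}$$
for some $c>0$ and all large $n$. $\square$

**Remark 2.1.** Theorem 2.1 contains [15, Theorem 2.1] for closed $K$. Closedness is not listed there, but the proof uses that the limit belongs to $K$. Indeed, suppose $\sum(\varepsilon_n+\sigma_n+\gamma_n)<\infty$. Then (2.1) and the bound $v_n\le\sigma_n+\gamma_n(C+\|x_n-p\|)$ show that $\{x_n\}$ is bounded. We may take $D<\infty$, and (2.6) follows from $\Psi\le D$.

When $D<\infty$ we also have $\Psi(u)\to0$ as $u\to0$. So for every choice of $\delta,\omega,f$ and finite $D$, some nonsummable sequences $\{k_n-1\}$ satisfy (2.6).

**Remark 2.2.** The proof of Theorem 2.1 uses (1.2) only at the points $x_n$. If these are bounded and some $T_i$ is semi-compact, then (1.2) holds at these points with
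$$f(t)=\inf\big(\{t\}\cup\{\max_i\|x_n-T_ix_n\|:d_n\ge t\}\big).$$
This function is positive for $t>0$, by semi-compactness and the continuity of the $T_i$. Hence [15, Theorem 2.2] is covered as well.

**Example 2.1.** Let $P_j$ be a linear projection of the Euclidean plane with norm $1+1/j$, and let $\mu_j=\exp(-4^{-j})$. On the Hilbert sum of these planes put $T=\bigoplus_j(-\mu_jP_j)$. Then
$$\|T^n\|=\sup_j\mu_j^n(1+1/j)\to1.$$
Choosing $j=\lceil\log_2n\rceil$ shows that $\|T^n\|-1\ge c/\log n$ for some $c>0$ and large $n$. Thus $\sum(k_n-1)^r=\infty$ for every admissible $\{k_n\}$ and every $r>0$, and [15] does not apply. However,
$$(I+\mu_jP_j)^{-1}=I-\frac{\mu_j}{1+\mu_j}P_j$$
has norm at most $2$. So $\|x-Tx\|\ge\|x\|/2$, and Theorem 2.2(a) applies.

**Example 2.2.** Let $s=2$, and let $(\theta,q)$ be $(1,2)$ or $(1/2,1)$. In both cases $\rho=2$, and the condition of Corollary 2.1 is $\sum(k_n-1)^{3/2}<\infty$. For $k_n=1+n^{-b}$ with $b>0$, convergence holds throughout either class precisely when $b>2/3$.

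## 3. Conclusion

Under Condition (B), the summability of $k_n-1$ in [15] can be replaced by the weaker condition (2.6), with no change to the scheme or its step sizes. For uniformly Lipschitzian mappings with linear $f$, no rate for $k_n\to1$ is needed. For regular types and nonincreasing $\{k_n\}$, Theorem 2.3 gives a necessary and sufficient condition. Its necessity refers to the class of all spaces with the given power type of convexity. We have not determined whether a weaker condition suffices in a particular space, such as Hilbert space.
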